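# Period Three Allows Chaos at Every Condition Number: Cycle Lengths and Entropy of Periodic Gradient Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient descent with a constant step size can be chaotic on a periodic sequence of strongly convex functions. The example of Hadiji, Sachs and Guzmán has period two and condition number about 42. We ask whether good conditioning prevents this behavior. For every period $k\ge3$ and dimension $d\ge2$, it does not. Whatever $0<\mu<L$, there is one problem, made of $\mu$-strongly convex and $L$-smooth functions with a common minimizer, that is chaotic at every step size in $(2/L,2/\mu)$. No other step size can be chaotic. We quantify this in two ways. First, we give a sharp closed-form condition for the existence of a cycle of prescribed length. Second, we compute the largest possible topological entropy at every step size other than $1/\mu$. It does not depend on $k$, because three functions can simulate a problem of any period.

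## 1 Introduction and setting.

Cycling through a fixed list of objectives is the simplest kind of time variation. It covers seasonal problems, incremental gradient methods and single-shuffle SGD. Hadiji, Sachs and Guzmán (2024) describe three phases of gradient descent in this setting: convergence for small steps, divergence for large steps, and an intermediate Phase II in which cycles and chaos also appear. Their evidence for chaos concerns one ill-conditioned example at one step size. We study how complicated Phase II can be for a given period and condition number, in particular when the condition number is close to one.

**Formal setting.** Fix $0<\mu<L$ and let $\kappa=L/\mu$. Write $\mathcal F(\mu,L)$ for the set of $C^2$ functions on $\mathbb R^d$ with $\mu I\preceq\nabla^2f\preceq LI$. A *$k$-periodic problem* is a sequence $f=(f_t)_{t\in\mathbb Z}$ in $\mathcal F(\mu,L)$ with $f_{t+k}=f_t$. It is *regular* if every $f_t$ is $C^\infty$ and is minimized at $0$. Our upper bounds hold for all problems, and our examples are all regular. Gradient descent (GD) with step size $\eta>0$ is
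$$x_{t+1}=\Phi^f_t(x_t):=x_t-\eta\nabla f_t(x_t).$$
We call the interval $2/L<\eta<2/\mu$ *Phase II*. Such steps can overshoot the minimizer and cause a simple oscillation like $x\mapsto-x$. To discount it, we observe GD after an even number of steps:
$$m=\operatorname{lcm}(2,k),\qquad\Theta=\Phi^f_{m-1}\circ\dots\circ\Phi^f_0 .$$

**Definition 1.1 (Long cycle).** A *long cycle of length $n=mN$* is a trajectory whose initial point has least period $N\ge2$ under $\Theta$.

**Definition 1.2 (Entropy).** The *entropy per step* is $h(f,\eta)=\frac1m\sup_Kh_{\rm top}(\Theta|_K)$. The supremum is over compact sets with $\Theta(K)\subset K$, and is $0$ if there are none. GD is *chaotic* if $h(f,\eta)>0$. We write $H_{k,d}(\eta)$ for the supremum of $h(f,\eta)$ over all $k$-periodic problems on $\mathbb R^d$.

Topological entropy is the exponential growth rate of the number of distinguishable trajectories. Positive entropy implies Li–Yorke chaos (Blanchard et al., 2002), which is the notion used by Hadiji et al.

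**Summary of contributions.** Let $k\ge3$ and $d\ge2$. Table 1 gives an overview.

1. Section 2 shows that a long cycle of length $n$ requires
$$\Big(\frac2{\eta\mu}-1\Big)\Big(1-\frac2{\eta L}\Big)\ \ge\ \tan\frac\pi n\,\tan\Big(\frac\pi m-\frac\pi n\Big).$$
For $d\ge4$, the strict inequality is also sufficient.
2. Section 3 shows that, at any step size in Phase II, a $k$-periodic problem can reproduce GD on a problem of any other period, step for step.
3. Section 4 computes $H_{k,d}(\eta)$ for all $\eta\neq1/\mu$. A single problem attains this value at all these step sizes.

| Quantity, for $k\ge3$ and $d\ge2$ | Value | Result |
|---|---|---|
| Step sizes that can be chaotic | exactly $(2/L,2/\mu)$ | Thm. 4.1 |
| Shortest long cycle as $\kappa\to1$ | $(1+o(1))\,4\pi\tan(\pi/m)/(\kappa-1)^2$ | Cor. 2.1 |
| $H_{k,d}(\eta)$ in Phase II, $\eta\mu<1$ | $d\log(\eta L-1)$ | Thm. 4.1 |
| $H_{k,d}(\eta)$ in Phase II, $\eta\mu>1$ | $\max_{0<j<d}\min\{j\log(\eta L-1),\,(d-j)\log\frac1{\eta\mu-1}\}$ | Thm. 4.1 |
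| $\sup_\eta H_{k,2}(\eta)$ | $\max\{\log\kappa,\,2\log(\kappa-1)\}$ | Cor. 4.1 |

*Table 1: The main results. The index $j$ is an integer.*

### 1.1 Removing the overshoot.

Set $y_t=(-1)^tx_t$ and $p_t(y)=\eta f_t((-1)^ty)-\frac12\|y\|^2$. Then GD becomes
$$y_{t+1}=\nabla p_t(y_t),\qquad p_{t+m}=p_t\in\mathcal F(\alpha,\beta),\qquad\alpha=\eta\mu-1,\quad\beta=\eta L-1. \tag{1}$$
We call the $p_t$ the *potentials* of $f$. Phase II corresponds to $-1<\alpha<1<\beta$.

**Remark 1.1 (Smaller periods and dimension one).** Neither $k\ge3$ nor $d\ge2$ can be dropped. Suppose $\kappa\le2$, so that $\alpha>0$ in Phase II. If $d=1$, then $\Theta$ is increasing. If $k\le2$, then $E_t=\langle y_t,y_{t+1}\rangle-p_t(y_t)-p_{t+1}(y_{t+1})$ satisfies
$$E_t-E_{t+1}=p_t(y_{t+2})-p_t(y_t)-\langle\nabla p_t(y_t),y_{t+2}-y_t\rangle\ge\tfrac\alpha2\|y_{t+2}-y_t\|^2 .$$
In both cases every recurrent point of $\Theta$ is fixed, which excludes long cycles and chaos. This type of argument is classical (Marcus and Westervelt, 1989). For $k=1$, $E_t$ is a multiple of the edge coupling of Litman (2026).

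### 1.2 Related work.

The closest work is Section 5 of Hadiji et al. (2024), where chaos is deduced from a numerically located 3-cycle. For a fixed objective, chaos of GD has been studied for multiscale losses (Kong and Tao, 2020), quadratic regression (Chen et al., 2023), logistic regression (Meng et al., 2024) and factorized models (Liang and Montúfar, 2025; Hofmann, 2026). Those papers analyze particular families of losses. We solve extremal problems over a whole class, including well-conditioned regimes in which no fixed objective is chaotic.

Theorem 2.1 is in the spirit of Yorke's (1969) lower bound on the periods of Lipschitz flows. Its proof combines the interpolation inequality of Taylor et al. (2017) with a frequency-domain multiplier, as in Zames and Falb (1968). Goujaud et al. (2023) and Pasechnyuk-Vilensky and Takáč (2026) use related tools for cycles of the heavy-ball method.

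Products of positive definite matrices can be rotations (Ballantine, 1967–68). Abdelgalil and Georgiou (2025) relate the angle to the number and conditioning of the factors. Our planar example is a discrete version of the rotating saddle (see Kirillov and Levi, 2016). Abdelgalil and Georgiou (2026) factor diffeomorphisms into optimal transport maps. In our setting, the same $k$ gradient maps must be reused in a fixed order.

Horseshoes that nearly attain Ruelle's entropy bound were built by Newhouse (1978) on surfaces and by Buzzi et al. (2018) in all dimensions. Section 4.2 adapts their ideas to gradient steps, including the latter's cyclic permutation of coordinates.

## 2 Cycles of periodic gradient descent.

Throughout this section $k\ge3$, so $m\ge4$. For $n=mN$ with $N\ge2$, define
$$A=\frac2{\eta\mu}-1=\frac{1-\alpha}{1+\alpha},\qquad B=1-\frac2{\eta L}=\frac{\beta-1}{\beta+1},\qquad a=\frac\pi m,$$
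$$T_n=\tan\frac\pi n\,\tan\Big(a-\frac\pi n\Big)=\frac{\cos(a-2\pi/n)-\cos a}{\cos(a-2\pi/n)+\cos a}.$$
The numbers $T_n$ are positive and decrease to zero.

### 2.1 Good conditioning excludes short cycles.

**Theorem 2.1.** *In any dimension and for any $\eta>0$, if GD on a $k$-periodic problem has a long cycle of length $n$, then $AB\ge T_n$.*

We use two lemmas, proved in Appendix A. The first is the inequality of Taylor et al. (2017) in symmetric form. The second supplies the multiplier.

**Lemma 2.1.** *Let $p\in\mathcal F(\alpha,\beta)$, $u=y'-y$ and $v=\nabla p(y')-\nabla p(y)$. Then*
$$\Big|p(y')-p(y)-\tfrac12\langle\nabla p(y)+\nabla p(y'),u\rangle\Big|\le\frac{\langle v-\alpha u,\beta u-v\rangle}{2(\beta-\alpha)} .$$

**Lemma 2.2.** *Let $0<\xi_0<a/2$ and $\Delta=\tan\xi_0\tan(a-\xi_0)$. There is $\theta\in(0,\sqrt\Delta\,]$ such that*
$$\Delta\cos^2\xi-\sin^2\xi<\theta\sin2\xi\,\cot m\xi\qquad\text{whenever }\operatorname{dist}(\xi,a\mathbb Z)>\xi_0 .$$

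*Proof of Theorem 2.1.* Suppose that $\Delta:=AB<T_n$. If $\Delta\le0$, enlarge $[\mu,L]$ until $2/\eta$ lies just inside it. We may therefore assume $A,B>0$ and $0<\Delta<T_n$.

Let $(y_t)$ be the cycle in the coordinates (1), and put $u_t=y_{t+m}-y_t$. Apply Lemma 2.1 to $p_t$ at the points $y_t$ and $y_{t+m}$, and sum over $t\in\mathbb Z/n\mathbb Z$. The function values cancel because $p_t=p_{t+m}$. This leaves
$$(\beta-\alpha)\Big|\sum_t\langle y_{t+1}+y_{t+m+1},u_t\rangle\Big|\le\sum_t\langle u_{t+1}-\alpha u_t,\beta u_t-u_{t+1}\rangle. \tag{2}$$

Expand $y_t=\sum_\xi\hat y_\xi e^{2i\xi t}$ over $\xi\in\frac\pi n\{0,\dots,n-1\}$, and let $w_\xi=4n\|\hat y_\xi\|^2\sin^2m\xi$. The Fourier coefficients of $u_t$ and of $y_{t+1}+y_{t+m+1}$ are
$$2i\sin(m\xi)\,e^{im\xi}\hat y_\xi\qquad\text{and}\qquad2\cos(m\xi)\,e^{i(m+2)\xi}\hat y_\xi .$$
Frequencies in $a\mathbb Z$ contribute to neither side of (2), so we omit them. By Parseval's identity, (2) reads
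$$(\beta-\alpha)\Big|\sum_\xi w_\xi\sin2\xi\cot m\xi\Big|\le\sum_\xi w_\xi\big[(\alpha+\beta)\cos2\xi-1-\alpha\beta\big].$$
The bracket equals $(1+\alpha)(1+\beta)(\Delta\cos^2\xi-\sin^2\xi)$. Moreover,
$$\frac{\beta-\alpha}{(1+\alpha)(1+\beta)}=\frac{A+B}2\ge\sqrt\Delta .$$
Hence
$$\sqrt\Delta\,\Big|\sum_\xi w_\xi\sin2\xi\cot m\xi\Big|\le\sum_\xi w_\xi(\Delta\cos^2\xi-\sin^2\xi). \tag{3}$$

By continuity, $\Delta=\tan\xi_0\tan(a-\xi_0)$ for some $0<\xi_0<\pi/n\le a/2$. Every remaining frequency is at distance at least $\pi/n$ from $a\mathbb Z$. Some $w_\xi$ is positive, since $N\ge2$. By Lemma 2.2, the right side of (3) is then strictly smaller than the left side, a contradiction. ∎

### 2.2 Tightness of the condition.

**Theorem 2.2.** *Let $\eta$ be in Phase II. Some regular $k$-periodic problem has a long cycle of length $n$ in each of the following cases:*

1. *$d\ge4$ and $AB>T_n$;*
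2. *$d\ge2$ and $\min(A,B)^2>T_n$.*

*For even $k$, the functions can be taken quadratic, and equality is allowed in both conditions.*

Thus, for even $k$ and $d\ge4$, nonlinear problems have exactly the same cycle lengths as quadratic ones.

We need two construction tools, also proved in Appendix A. Call a function *admissible* if it is $C^\infty$ and belongs to $\mathcal F(\alpha',\beta')$ for some $\alpha<\alpha'\le\beta'<\beta$. In Phase II, $\frac12\|y\|^2$ is admissible. Let $e$ be a unit vector and let $\mathcal A=\{\frac12<\|x\|<\frac32\}$.

**Lemma 2.3 (Grafting).** *Let $p,q$ be admissible and $R>0$. There is $R'>R$ with the following property. For all $c\in\mathbb R^d$ and $r>0$, some admissible $\tilde p$ equals $p$ outside the ball of center $c$ and radius $rR'$, and satisfies*
$$\nabla\tilde p(c+rz)=\nabla p(c)+r\nabla q(z)\qquad(\|z\|\le R).$$

**Lemma 2.4 (Realization).** *Let $\eta$ be in Phase II, let $(q_t)$ be admissible and $m$-periodic, and let $R>0$. There are $0<r<1/(2R)$ and a regular $k$-periodic problem whose potentials satisfy*
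$$\nabla p_t(e+rz)=e+r\nabla q_t(z)\qquad(\|z\|\le R).$$
*Each $f_t$ equals $\|x\|^2/\eta$ outside a compact subset of $\mathcal A$.*

*Proof of Theorem 2.2.* We construct $m$-periodic symmetric matrices $P_t$ with spectrum in $(\alpha,\beta)$ such that $y_{t+1}=P_ty_t$ has a long cycle of length $n$. They act as the identity on unused coordinates. Lemma 2.4 then gives the problem. For even $k$ we can instead take $f_t(x)=\frac1{2\eta}\langle x,(I+P_t)x\rangle$. This needs only spectrum in $[\alpha,\beta]$, which the same constructions provide in the equality cases.

*Case 1.* Identify $\mathbb R^4$ with $\mathbb C^2$, so that Hermitian matrices are real symmetric ones. Let $\tau_0=\tan(\pi/n)$, $\tau_1=\tan(a-\pi/n)$ and $S=\operatorname{diag}(\tau_0,-\tau_1)$. The unitary matrix
$$U=(I+iS)(I-iS)^{-1}=\operatorname{diag}\big(e^{2\pi i/n},\,e^{2\pi i/n-2ia}\big)$$
satisfies $U^m=e^{2\pi i/N}I$. The unit vector $z=(\sqrt{\tau_1},\sqrt{\tau_0})/\sqrt{\tau_0+\tau_1}$ has $z^*Sz=0$ and $\|Sz\|^2=T_n$.

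Choose $0<A'<A$ and $0<B'<B$ with $A'B'=T_n$. In the orthonormal basis $(z,\,iSz/\sqrt{T_n})$, define
$$C=\begin{pmatrix}0&\sqrt{T_n}\\ \sqrt{T_n}&B'-A'\end{pmatrix}.$$
Then $Cz=iSz$, and $C$ has eigenvalues $-A'$ and $B'<1$. So $P=(I+C)(I-C)^{-1}$ is Hermitian, with eigenvalues $\frac{1-A'}{1+A'}$ and $\frac{1+B'}{1-B'}$ in $(\alpha,\beta)$.

The nonzero vector $y_0=z-iSz$ satisfies $Py_0=z+iSz=Uy_0$. The matrices $P_t=U^tPU^{-t}$ are $m$-periodic, and $y_t=U^ty_0$ is an orbit with $y_{t+m}=e^{2\pi i/N}y_t$.

*Case 2.* Define $s>0$ by $\tanh^2(s/2)=T_n$, or equivalently $\cosh s\cos a=\cos(a-2\pi/n)$. The hypothesis gives $e^{\pm s}\in(\alpha,\beta)$. Let $D=\operatorname{diag}(e^s,e^{-s})$, let $O$ be the planar rotation by $a$, and put $P_t=O^tDO^{-t}$. Since $O^m=-I$, these matrices are $m$-periodic, and
$$P_{m-1}\cdots P_0=-(O^{-1}D)^m .$$
The matrix $O^{-1}D$ has determinant $1$ and trace $2\cos(a-2\pi/n)$. The product therefore has eigenvalues $e^{\pm2\pi i/N}$, and some real vector has least period $N$ under it. ∎

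**Corollary 2.1 (Shortest long cycle).** *Fix $k\ge3$ and $d\ge2$. As $\kappa\to1$, the least length of a long cycle, over all problems and step sizes, is*
$$(1+o(1))\,\frac{4\pi\tan(\pi/m)}{(\kappa-1)^2}.$$

*Proof.* We have $AB\le(\kappa-1)^2/(4\kappa)$, with equality at $\eta=4/(\mu+L)$. At $\eta=1/\mu+1/L$ we have $A=B=(\kappa-1)/(\kappa+1)$. Apply Theorems 2.1 and 2.2, using $T_n\sim(\pi/n)\tan a$. ∎

## 3 Period three simulates every period.

Since $T_n\to0$, long cycles are available at every step size in Phase II. Such a cycle can serve as a clock. It evaluates each function at many distinct points, and we can prescribe the function independently near each of them.

**Theorem 3.1.** *Let $k\ge3$, $d\ge2$, $R>0$, and let $\eta$ be in Phase II. Let $(g_t)$ be a sequence of $C^\infty$ functions in $\mathcal F(\mu',L')$ with any period $k'$, where $\mu<\mu'\le L'<L$. There are a regular $k$-periodic problem $f$ in $\mathcal F(\mu,L)$, a periodic sequence $(\bar x_t)$ and $r>0$ such that*
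$$\Phi^f_t(\bar x_t+rz)=\bar x_{t+1}+r\,\Phi^g_t(z)\qquad\text{for all }t\text{ and all }\|z\|\le R .$$

The simulation is exact. It uses the same step size and dimension, with no slowdown.

*Proof.* The potentials $q_t$ of $g$ are admissible and $2k'$-periodic. Choose a multiple $n=mN$ of $2k'$ with $N\ge2$ and $T_n<\min(A,B)^2$. Case 2 above gives invertible $m$-periodic matrices $P_t$ and an $n$-periodic orbit $c_{t+1}=P_tc_t$. For each $t$, the $N$ points $c_t,c_{t+m},\dots,c_{t+(N-1)m}$ are distinct.

For $0\le t<m$ and $0\le i<N$, use Lemma 2.3 to graft $q_{t+im}$ into $\frac12\langle y,P_ty\rangle$ at $c_{t+im}$. Use one scale $r_1$, small enough that the $N$ modifications of each function have disjoint supports. We obtain $m$-periodic admissible functions $\hat q_t$ with
$$\nabla\hat q_t(c_t+r_1z)=c_{t+1}+r_1\nabla q_t(z)\qquad\text{for all }t\text{ and }\|z\|\le R .$$

Apply Lemma 2.4 to $(\hat q_t)$ with radius $\max_t\|c_t\|+r_1R$, and call the resulting scale $r_2$. By (1), $\Phi^f_t(x)=(-1)^{t+1}\nabla p_t((-1)^tx)$, and likewise for $g$. The claim follows with $\bar x_t=(-1)^t(e+r_2c_t)$ and $r=r_1r_2$. ∎

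**Corollary 3.1.** *Let $k$, $d$ and $\eta$ be as in Theorem 3.1. Let $G$ be a composition of $M$ gradients of admissible functions, and let $K$ be compact with $G(K)\subset K$. Some regular $k$-periodic problem has $h(f,\eta)\ge h_{\rm top}(G|_K)/M$.*

*Proof.* Repeat the $M$ functions periodically. By (1), they are the potentials of a sequence $g$ as in Theorem 3.1. Choose $R$ so that $K$ and its images under the partial compositions lie in the open ball of radius $R$. Let $n$ be a common multiple of $m$, $M$ and the period of $(\bar x_t)$.

In the coordinate $z=(x-\bar x_0)/r$, the map $\Theta^{n/m}$ equals $G^{n/M}$ near $K$. The union of the first $n/m$ images of $\bar x_0+rK$ under $\Theta$ is compact and forward invariant. Conclude with the identity $h_{\rm top}(F^i)=i\,h_{\rm top}(F)$. ∎

## 4 Main result: the maximal entropy.

**Theorem 4.1.** *Let $k\ge3$ and $d\ge2$. Outside Phase II, $H_{k,d}(\eta)=0$. In Phase II,*
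$$H_{k,d}(\eta)=\begin{cases}d\log(\eta L-1),&\eta\mu<1,\\[4pt]\displaystyle\max_{j\in\{1,\dots,d-1\}}\min\Big\{j\log(\eta L-1),\ (d-j)\log\frac1{\eta\mu-1}\Big\},&\eta\mu>1.\end{cases}\tag{4}$$
*If $\eta=1/\mu$ lies in Phase II, then $(d-1)\log(\kappa-1)\le H_{k,d}(\eta)\le d\log(\kappa-1)$.*

### 4.1 Upper bound.

We use three classical facts. For the first two, see Katok and Hasselblatt (1995).

- A $\Lambda$-Lipschitz self-map of a compact subset of $\mathbb R^d$ has topological entropy at most $d\max(0,\log\Lambda)$.
- Topological entropy is the supremum of the entropies of ergodic invariant probability measures.
- For a $C^1$ self-map of a compact manifold, the entropy of an ergodic measure is at most the sum of its positive Lyapunov exponents (Ruelle, 1978).

The last fact also applies to compactly supported measures on $\mathbb R^d$. To see this, cut the map off far from the support and regard it as a map of a large torus.

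If $\eta\le2/L$, then $\Theta$ is nonexpansive and the entropy vanishes. In Phase II, $\Theta$ is $\beta^m$-Lipschitz, so $h(f,\eta)\le d\log\beta$.

Now let $\eta>2/L$ and $\alpha>0$. Then $\Theta$ is a $C^1$ diffeomorphism, and the singular values of its Jacobian lie in $[\alpha^m,\beta^m]$. Take a compactly supported ergodic measure with $j$ positive exponents. Its entropy is the same for $\Theta$ and $\Theta^{-1}$. Ruelle's inequality for these two maps bounds it by
$$m\min\big\{j\log\beta,\ (d-j)\max(0,\log(1/\alpha))\big\}.$$
This vanishes if $j\in\{0,d\}$, and also if $\eta\ge2/\mu$. All the upper bounds follow. ∎

### 4.2 Lower bound.

By Corollary 3.1, we may compose arbitrary admissible gradients. We spend $\ell$ steps stretching and a number of steps independent of $\ell$ folding. Then we let $\ell\to\infty$.

**The case $\alpha<0$.** Fix $0<\lambda<\log\beta$. Let $\zeta:\mathbb R\to\mathbb R$ be smooth and $4$-periodic, with $\zeta(y)=y$ for $|y|\le3/2$. Since $\alpha<0<\beta$, the map that applies $\varepsilon\zeta$ to every coordinate is an admissible gradient for small $\varepsilon>0$. Follow it by $\ell$ copies of $y\mapsto e^\lambda y$. With $\Lambda=\varepsilon e^{\lambda\ell}$, the composition satisfies
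$$G(y)=\Lambda(y-c)\qquad\text{for }c\in4\mathbb Z^d,\ \|y-c\|_\infty\le3/2 .$$

For large $\ell$, define the digit set $\mathcal D=4\mathbb Z^d\cap[1-\Lambda,\Lambda-1]^d$. For any $(c_s)\in\mathcal D^{\mathbb Z}$, the points $y_s=\sum_{i\ge0}\Lambda^{-i}c_{s+i}$ satisfy $\|y_s-c_s\|_\infty\le1$ and $G(y_s)=y_{s+1}$.

These *coded orbits* form a compact invariant set $K$. Two of them with different digits at time $s$ are at least $2$ apart at that time. Hence
$$h_{\rm top}(G|_K)\ge\log|\mathcal D|=d\lambda\ell-O(1).$$
Divide by $M=\ell+1$, let $\ell\to\infty$, and then let $\lambda\uparrow\log\beta$.

**The case $\alpha\ge0$.** Admissible gradients are now injective, so we fold by rotating many small discs simultaneously. Fix $1\le j<d$ and
$$0<\lambda<\min\{j\log\beta,\ (d-j)\log(1/\alpha)\},$$
where $\log(1/0)=\infty$. Write the coordinates as $y^0,\dots,y^{d-1}$.

Every real matrix with positive determinant is a product of symmetric positive definite matrices (Ballantine, 1967–68). Replace each factor by many copies of a high root. Every rotation then becomes a product of symmetric matrices with spectrum in $(\alpha,\beta)$. We build three maps.

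*Stretching.* The linear map $D=\operatorname{diag}(e^{\lambda/j}I_j,\ e^{-\lambda/(d-j)}I_{d-j})$ is an admissible gradient.

*Shifting.* With $\sigma=(-1)^{d-1}$, the map $\Pi(y)=(\sigma y^{d-1},y^0,\dots,y^{d-2})$ is a rotation. It is therefore a finite composition of admissible gradients.

*Folding.* Factor the planar rotation $(u,v)\mapsto(v,-u)$ as above. Graft each factor into $\frac12\|y\|^2$ on $\mathbb R^2$, with $c=0$ and $r=1$. Take $R\ge2$ large enough to contain all partial images of the disc of radius $2$. This gives admissible functions $\frac12\|y\|^2+\psi_i(y)$ whose gradients compose to the rotation on that disc. All the $\psi_i$ are supported in one disc of radius $R'>R$.

Put $b=2R'+1$. The functions
$$\tfrac12\|y\|^2+\sum_{c\in b\mathbb Z}\psi_i(y^0,y^j-c)$$
are admissible on $\mathbb R^d$, because the summands have disjoint supports. The composition $W$ of their gradients changes only $y^0$ and $y^j$. For $c\in b\mathbb Z$ it acts by
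$$(y^0,y^j)\mapsto(y^j-c,\ c-y^0)\qquad\text{when }(y^0)^2+(y^j-c)^2\le4. \tag{5}$$

Now let $G=\Pi\circ D^\ell\circ W$. It consists of $\ell+M_0$ admissible gradients, with $M_0$ independent of $\ell$. Put $\Lambda=e^{\lambda\ell}$ and $\mathcal D=b\mathbb Z\cap[1-\Lambda,\Lambda-1]$. Given $(c_s)\in\mathcal D^{\mathbb Z}$, the recursions
$$u_s=\frac{c_{s+j}+u_{s+j}}\Lambda,\qquad v_{s+d-j}=\sigma\,\frac{c_s-v_s}\Lambda$$
have unique bounded solutions. They are given by geometric series and satisfy $|u_s|,|v_s|\le1$. Define the coded orbit $(y_s)$ by
$$y_s^0=v_s,\qquad y_s^i=\Lambda^{i/j}u_{s-i}\ \ (1\le i\le j),\qquad y_s^{j+i}=\Lambda^{-i/(d-j)}(c_{s-i}-v_{s-i})\ \ (1\le i<d-j).$$

We check that $G(y_s)=y_{s+1}$. The first recursion gives $y_s^j=c_s+u_s$. By (5), $W$ replaces $(y_s^0,y_s^j)$ with $(u_s,c_s-v_s)$. Applying $\Pi D^\ell$ then produces coordinates $1,\dots,d-1$ of $y_{s+1}$ directly. Coordinate $0$ becomes
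$$\sigma\Lambda^{-1}\big(c_{s+1-(d-j)}-v_{s+1-(d-j)}\big)=v_{s+1}.$$

The coded orbits again form a compact invariant set $K$. Different digits at time $s$ give points at least $b-2>2$ apart. Hence $h_{\rm top}(G|_K)\ge\log|\mathcal D|=\lambda\ell-O(1)$. Divide by $\ell+M_0$, let $\ell\to\infty$, and optimize over $\lambda$ and $j$. This completes the proof of Theorem 4.1. ∎

### 4.3 One problem for all step sizes.

The constructions above are tuned to a single $\eta$. They survive small changes of $\eta$, however, and countably many of them fit into one problem at different scales. Appendix B gives the details.

**Theorem 4.2.** *For every $k\ge3$, $d\ge2$ and $0<\mu<L$, there is one regular $k$-periodic problem $f$ with $h(f,\eta)=H_{k,d}(\eta)$ for all $\eta\ne1/\mu$. GD on $f$ is chaotic at every step size in Phase II.*

**Corollary 4.1 (The plane).** *For $k\ge3$, $\ \sup_\eta H_{k,2}(\eta)=\max\{\log\kappa,\ 2\log(\kappa-1)\}$.*

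*Proof.* For $\eta>1/\mu$, formula (4) is the minimum of an increasing and a decreasing function of $\eta$. They cross at $\eta=1/\mu+1/L$, with value $\log\kappa$. The range $2/L<\eta\le1/\mu$ is nonempty only if $\kappa>2$, and its supremum is then $2\log(\kappa-1)$. ∎

## 5 Application Examples

**Example 5.1 (Single-shuffle SGD).** Suppose that all batch losses have Hessians between $I$ and $1.1\,I$, and are visited in a fixed order.

With two batches, no step size is chaotic, by Remark 1.1 and Section 4.1. With three batches, chaos can occur at every $\eta\in(2/1.1,\,2)$, even when all batches share their minimizer. In the plane, the entropy reaches $\log1.1$ per step, which corresponds to a doubling time of about $7.3$ steps.

A search for short cycles would not detect this chaos. Here $m=6$ and $\max_\eta AB=1/440\approx0.002273$, while $T_{786}\approx0.002286$ and $T_{792}\approx0.002269$. So the iterates, observed every second epoch, never have a least period between $2$ and $131$. Period $132$ does occur for $d\ge4$.

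**Example 5.2 (Attracting cycles).** Under the strict inequalities of Theorem 2.2, the cycle can be made asymptotically stable. Before applying Lemma 2.4, graft $q(z)=\frac\gamma2\|z\|^2$, with $\max(\alpha,0)<\gamma<1$, at each point of the cycle. Near the cycle, every step then contracts distances by $\gamma$. An open set of initial points converges to this cycle and never approaches the common minimizer.

## 6 Discussion, Limitations and Future Work

For well-conditioned problems, the decisive change occurs between periods two and three. Period two has a Lyapunov function, while period three already allows as much entropy as any period. Conditioning still constrains the dynamics, on two different time scales. As $\kappa\to1$ with $k$ and $d$ fixed, trajectories can separate on the scale $(\kappa-1)^{-1}$, whereas long cycles need the scale $(\kappa-1)^{-2}$.

Some boundary cases remain open. We do not determine the entropy at $\eta=1/\mu$, where (4) jumps if $\kappa>2$. We do not settle equality in the cycle condition for odd $k$. For $d\in\{2,3\}$, our necessary and sufficient cycle conditions match only when $A=B$.

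Our results concern the worst case. The chaotic sets we construct are saddles or repellers, so they do not describe a typical initial point or a typical dataset. The second upper bound in (4) uses continuity of the Hessians, and we do not know whether it holds under Lipschitz gradients alone. Projected GD is another natural next case, since a projection is itself a gradient map and may play the role of an additional function.

## A Proofs for Section 2.

### A.1 Proof of Lemma 2.1.

First let $(\alpha,\beta)=(-1,1)$. For any $z$,
$$p(y')+\langle\nabla p(y'),z-y'\rangle-\tfrac12\|z-y'\|^2\le p(z)\le p(y)+\langle\nabla p(y),z-y\rangle+\tfrac12\|z-y\|^2 .$$
Taking $z=(y+y'+v)/2$ gives
$$p(y')-p(y)-\tfrac12\langle\nabla p(y)+\nabla p(y'),u\rangle\le\tfrac14(\|u\|^2-\|v\|^2).$$
Exchanging $y$ and $y'$ gives the other sign. In general, apply this case to $\frac2{\beta-\alpha}\big(p-\frac{\alpha+\beta}4\|\cdot\|^2\big)$. ∎

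### A.2 Proof of Lemma 2.2.

Let $\xi_1=a-\xi_0$, $\tau_0=\tan\xi_0$ and $\tau_1=\tan\xi_1$, so that $\Delta=\tau_0\tau_1$. Define
$$\theta=\tfrac12(\tau_1-\tau_0)\tan m\xi_0>0 .$$

*Size of $\theta$.* Put $\varphi=\xi_1-\xi_0\in(0,a)$. Then $m\xi_0=\pi/2-m\varphi/2$, and
$$\frac{\theta^2}\Delta=\frac{\sin^2\varphi\,\tan^2m\xi_0}{\sin2\xi_0\,\sin2\xi_1}=\frac{\sin^2\varphi\,\cot^2(m\varphi/2)}{\sin^2a-\sin^2\varphi}.$$
This is at most $1$ exactly when $\sin\varphi/\sin(m\varphi/2)\le\sin a$. The left side equals $\sin a$ at $\varphi=a$. It increases on $(0,a]$, because $x\cot x$ decreases on $(0,\pi/2]$. Hence $\theta\le\sqrt\Delta$.

*The inequality.* Both sides are even and $\pi$-periodic in $\xi$, and $\pi/2\in a\mathbb Z$. So we may assume $0<\xi<\pi/2$. After division by $\cos^2\xi$, the claim is
$$\Delta-\tan^2\xi<2\theta\tan\xi\cot m\xi. \tag{6}$$
By the choice of $\theta$, the two sides agree at $\xi_0$ and at $\xi_1$. The hypothesis on $\xi$ leaves two cases.

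Suppose $\xi>\xi_1$. The function $\Delta\cot\xi-\tan\xi$ is decreasing, and $|\cot m\xi|\le\cot m\xi_0$. Therefore
$$\Delta\cot\xi-\tan\xi<\tau_0-\tau_1=-2\theta\cot m\xi_0\le2\theta\cot m\xi,$$
which gives (6).

Suppose $\xi_0<\xi<\xi_1$. Put $s=\tan^2\xi$ and $s_i=\tan^2(ia)$. In the identity $m\cot m\xi=\sum_{i=0}^{m-1}\cot(\xi+ia)$, pair the terms $i$ and $m-i$. This yields
$$m\tan\xi\cot m\xi=1-s-\sum_{i=1}^{m/2-1}\frac{2(1+s_i)\,s}{s_i-s}.$$
Since $m\ge4$, this is strictly concave in $s$ on $(0,s_1)$. The left side of (6) is affine in $s$. The two sides agree at both endpoints, so (6) holds strictly between them. ∎

### A.3 Proof of Lemma 2.3.

We may assume $q(0)=0$. Let
$$w(z)=q(z)-r^{-2}\big[p(c+rz)-p(c)-r\langle\nabla p(c),z\rangle\big].$$
Then $w(0)=0$, $\nabla w(0)=\nabla q(0)$ and $\|\nabla^2w\|\le\beta-\alpha$. Put $C=\beta-\alpha+\|\nabla q(0)\|/R$, which does not depend on $c$ or $r$. For $\|z\|\ge R$ we have $\|\nabla w(z)\|\le C\|z\|$ and $|w(z)|\le C\|z\|^2$.

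Fix a smooth $\phi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. Let $\chi(z)=\phi(\ell^{-1}\log(\|z\|/R))$, with $\chi(0)=1$. Given $\varepsilon>0$, for large $\ell$ we have $\|z\|\,\|\nabla\chi\|\le\varepsilon$ and $\|z\|^2\|\nabla^2\chi\|\le\varepsilon$. Define
$$\tilde p(c+rz)=p(c+rz)+r^2\chi(z)w(z).$$
Its Hessian differs from the convex combination $(1-\chi)\nabla^2p+\chi\nabla^2q$ by at most $3C\varepsilon$ in norm. So $\tilde p$ is admissible for small $\varepsilon$. The other claims hold with $R'=Re^\ell$. ∎

### A.4 Proof of Lemma 2.4.

Graft each $q_t$ into $\frac12\|y\|^2$ at $e$, with one scale $r$ such that $rR'<1/2$ for every $t$. This gives functions $\frac12\|y\|^2+\psi_t(y)$, where $\psi_t$ is $m$-periodic in $t$ and supported at distance less than $1/2$ from $e$. Set
$$\eta f_t(x)=\|x\|^2+\sum_{\substack{0\le s<m\\ s\equiv t\ (\mathrm{mod}\ k)}}\psi_s((-1)^sx).$$
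For even $k$, the sum has one term. For odd $k$, it has two terms with indices of opposite parity, whose supports lie in disjoint balls around $e$ and $-e$. Thus $f$ is a regular $k$-periodic problem in $\mathcal F(\mu,L)$. Within distance $1/2$ of $e$, its potential $p_t$ equals $\frac12\|y\|^2+\psi_t(y)$, as required. ∎

## B Proof of Theorem 4.2.

**Persistence.** In both constructions of Section 4.2, $G$ is affine on a ball of fixed radius around each point of $K$, always with the same linear part. For $\alpha<0$, this linear part is $\Lambda I$. For $\alpha\ge0$, it preserves the span of coordinates $1,\dots,j$ and multiplies norms there by $\Lambda^{1/j}$. It also preserves the span of the other coordinates and multiplies norms there by $\Lambda^{-1/(d-j)}$. In neither case does it have an eigenvalue of modulus one.

Take $f$ and $n$ from the proof of Corollary 3.1, and put $\nu=n/M$. Let $F_{\eta'}$ be the $n$-step GD map of $f$ with step size $\eta'$, written in the coordinate $z$. Then $F_\eta=G^\nu$ near $K$. Choose $\delta>0$ such that:

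- for $y\in K$ and $\|w\|\le\delta$, we have $F_\eta(y+w)=F_\eta(y)+Jw$, where the fixed matrix $J$ has no eigenvalue of modulus one;
- coded orbits whose digits differ at some time in $[\nu s,\nu s+\nu)$ are at least $3\delta$ apart at time $\nu s$.

The second condition can be met because $G$ is Lipschitz.

For a coded orbit $(y_s)$ and $\sup_s\|w_s\|\le\delta$, the sequence $(y_{\nu s}+w_s)$ is an orbit of $F_{\eta'}$ exactly when
$$w_{s+1}-Jw_s=(F_{\eta'}-F_\eta)(y_{\nu s}+w_s)\qquad(s\in\mathbb Z).$$
The linear operator on the left has a bounded inverse on bounded sequences, because $J$ has no eigenvalue of modulus one. As $\eta'\to\eta$, the map $F_{\eta'}-F_\eta$ tends to zero in $C^1$ on bounded sets. The contraction principle therefore gives a solution with $\sup_s\|w_s\|\to0$, uniformly over all digit sequences.

For $\eta'$ near $\eta$, perturbed orbits with different digits thus remain $\delta$-separated. The closure of their union is compact and invariant. Hence $h(f,\eta')\ge(\log|\mathcal D|)/M$ on an open interval around $\eta$.

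By Lemma 2.4, the unperturbed GD trajectories lie in a compact subset of $\mathcal A$. After shrinking the interval, so do the perturbed ones. The lower bound therefore depends only on the restriction of $f$ to $\mathcal A$.

**A countable family.** Formula (4) is continuous on Phase II away from $1/\mu$. Fix an integer $i\ge1$. By the previous step, each such $\eta$ has an open neighborhood on which one problem has entropy at least $H_{k,d}-1/i$. Countably many of these neighborhoods cover Phase II with $1/\mu$ removed.

Collect the corresponding problems for all $i$. If $1/\mu$ is in Phase II, add one problem from Section 4.2 that is chaotic there. Enumerate the collection as $f^{(1)},f^{(2)},\dots$. Each $f^{(l)}_t$ equals $\|x\|^2/\eta_l$ outside a compact subset of $\mathcal A$, for some $\eta_l$ with $2/\eta_l\in(\mu,L)$.

**Gluing.** Choose increasing radii $\rho_l\to\infty$ and a smooth $\gamma:\mathbb R\to(\mu,L)$ that is constant near $-\infty$, equals $2/\eta_l$ on $[\log\rho_l-1,\log\rho_l+1]$, and is monotone between consecutive intervals. Let
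$$\bar f(x)=\tfrac12\gamma(\log\|x\|)\,\|x\|^2 .$$
Its Hessian is $\gamma I+O(|\gamma'|+|\gamma''|)$. Taking each ratio $\rho_{l+1}/\rho_l$ large enough, we can make the transitions so slow that $\bar f\in\mathcal F(\mu,L)$.

Define $f_t(x)=\rho_l^2f_t^{(l)}(x/\rho_l)$ on each annulus $\rho_l\mathcal A$, and $f_t=\bar f$ elsewhere. The definitions agree near the boundaries of the annuli, so $f$ is a regular $k$-periodic problem in $\mathcal F(\mu,L)$.

At every step size, GD on $f$ inside $\rho_l\mathcal A$ is a rescaled copy of GD on $f^{(l)}$ inside $\mathcal A$. Thus $f$ inherits all the entropy lower bounds of the family. Together with the upper bounds of Theorem 4.1, this proves the theorem. ∎
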